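# Distribution-Free Sample Complexity of Error Minimization over Perceptron Networks

Claude

*Autonomous unpublished manuscript*

We ask how many examples are needed to minimize the expected squared error over networks with $n$ Heaviside perceptrons, a linear output, and unrestricted weights. A fixed small accuracy is required for every distribution of data with outputs in $[-1,1]$. For input dimensions $n\le d\le 2^n$, the answer is $2^{n\log_2 n+O(n)}$, and minimization of the empirical error attains it. The lower bound holds for every algorithm that returns a one-hidden-layer network with a linear output, with any activation functions and any width, provided that a bound on the width is fixed before the data are seen. The bound remains exponential in $n$ for every $d\ge5$, and for noise-free data when $d\ge 6$. In contrast, a sample nearly linear in $nd$ suffices once the output is clipped. Among piecewise $\mathcal C^2$ activation functions, step functions are shown to be the only ones for which the minimization can always be carried out from a finite sample of a distribution-independent size. For logistic and rectified linear units, no such size exists even for four units with two inputs.

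## 1 Introduction

A learning algorithm has access to the empirical error, but it is judged by the expected error. Kůrková (2008) studied both functionals over the set of functions computable by $n$ Heaviside perceptrons and one linear output unit, with no restrictions on the weights. She investigated existence of their minima, building on Kainen, Kůrková, and Vogt (2003), and estimated how fast the minima decrease with $n$. She also observed that Heaviside networks seem to be exceptional. For most other activation functions, best approximations need not exist (see also Petersen, Raslan, & Voigtlaender, 2021).

That analysis treats the two functionals separately. It leaves open whether a solution of the empirical problem nearly solves the expected one, and how large the sample must be. Standard estimates do not answer this question, because they bound the output weights or the range of the network (Haussler, 1992; Barron, 1994; Lugosi & Zeger, 1995) or clip its output (Györfi, Kohler, Krzyżak, & Walk, 2002). Recent minimax bounds use a penalty on the weights together with clipping (Li, Liu, & Shi, 2026).

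For linear regression, some such device is known to be necessary. An estimator that returns a linear function can be defeated by a rare input at which that function is very large (Shamir, 2015; Mourtada, Vaškevičius, & Zhivotovskiy, 2021). This does not settle the question for networks. Heaviside units are bounded, and a clipped linear function is itself a single plane wave. One might therefore expect that additional hidden units can always do the work of clipping.

In this letter, we show that they cannot, and we determine the resulting sample complexity. All statements concern guarantees that hold for every distribution with outputs in $[-1,1]$.

First, we prove that minimization of the empirical error over $n$ Heaviside perceptrons succeeds without any regularization, once linearly dependent units are removed. For a fixed accuracy and $d\le 2^n$, a sample of size $2^{n\log_2n+O(n)}$ is sufficient.

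Our main result is that this superexponential size is also necessary when $d\ge n$. The lower bound applies to every algorithm that returns a sum of $N$ plane waves with arbitrary profiles, and it does not depend on $N$. Thus it covers weight decay, early stopping, averaging of networks, and any overparameterization chosen in advance. It is exponential in $n$ already for $d=5$. With half the exponent and one more input, it holds even for data generated exactly by a network with $n$ perceptrons. One clipping unit after the output reduces the sample size to $O(nd\log(2nd))$.

Parkinson, Ongie, Willett, Shamir, and Srebro (2024) separated one from two hidden layers in sample complexity for learning rules that control the norm of the weights, using targets with two hidden layers. In our separation, the rule is arbitrary and the target has only one hidden layer. The price is that our distributions are much less regular than theirs.

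Finally, we show that step functions are exceptional in a statistical sense. For every other piecewise $\mathcal C^2$ activation function, there are a network size and an accuracy for which no sample size is sufficient.

The main new tool is a construction of distributions, spread over many scales, on which every sum of $N$ plane waves is nearly additive unless it is very large on an auxiliary distribution. We use it to impose a badly conditioned linear system on the learner. The matrices come from Alon and Vũ (1997), who extended a construction of Håstad (1994).

Section 2 defines the sample complexity and reduces lower bounds to a question of approximation. Section 3 contains the upper bound and revisits existence of minima. Section 4 proves the additivity theorem. Section 5 applies it to Heaviside networks, and section 6 to other activation functions. Section 7 discusses what remains open.

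## 2 Learning as Minimization from a Sample

Let $X=[0,1]^d$, let $\rho$ be a Borel probability measure on $X\times[-1,1]$ with marginal $\rho_X$, and let $z=\{(u_i,v_i)\}_{i=1}^m$ be drawn independently from $\rho$. The expected and the empirical errors are

$$\mathcal E_\rho(f)=\int (f(x)-y)^2\,d\rho,\qquad \mathcal E_z(f)=\frac1m\sum_{i=1}^m(f(u_i)-v_i)^2 .$$

For a probability measure $\mu$, we write $\|g\|_\mu=(\int g^2d\mu)^{1/2}$, which may be infinite.

For an activation function $\psi$, let $G_\psi$ be the set of functions $\psi(e\cdot x+b)$ with $e\in\mathbb R^d$ and $b\in\mathbb R$. By $span_nG$ we denote the set of linear combinations of at most $n$ elements of $G$. Let $\vartheta$ be the characteristic function of $[0,\infty)$ and $H_d=G_\vartheta$. Let $H_d^{ax}\subset H_d$ consist of the axis-parallel units $\vartheta(\pm x_i+b)$.

The largest hypothesis sets that we consider are

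$$\mathcal R_N=\Big\{\sum_{r=1}^N g_r(e_r\cdot x)\ \Big|\ e_r\in\mathbb R^d\setminus\{0\},\ g_r:\mathbb R\to\mathbb R \text{ Borel}\Big\}.$$

The set $\mathcal R_N$ contains all networks with one hidden layer of $N$ perceptrons and a linear output, even if each unit has its own activation function. These families are invariant under translations and dilations of $\mathbb R^d$. So we may construct compactly supported examples in $\mathbb R^d$ and then move them into $X$.

An algorithm with values in a set $F$ is a measurable, possibly randomized, rule assigning a function $g_z\in F$ to each sample $z$. We denote by

$$m(M,F,\varepsilon)$$

the least $m\ge1$ for which some such algorithm satisfies, for every $\rho$,

$$\Pr\Big\{\mathcal E_\rho(g_z)\le\inf_{f\in M}\mathcal E_\rho(f)+\varepsilon\Big\}\ge\frac34 . \tag{2.1}$$

If there is no such $m$, its value is $\infty$. We write $m_0(M,F,\varepsilon)$ when condition 2.1 is required only for noise-free $\rho$, that is, when $y=f(x)$ almost surely for some $f\in M$. Enlarging $F$ can only decrease both quantities.

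The following proposition is the rare-input argument from linear regression mentioned in section 1.

**Proposition 1.** *Let $0\in M$ and $0<\varepsilon\le1/4$. Let $\mu,\nu$ be probability measures on $X$, and let $f$ satisfy $|f|\le1$ $\mu$-almost everywhere and $\inf_{h\in M}\|h-f\|_\mu=0$. If every $g\in F$ with $\|g-f\|_\mu^2\le\varepsilon$ has $\|g\|_\nu\ge W$, then $m(M,F,\varepsilon)\ge W^2/5$.*

**Proof.** Suppose that an algorithm satisfies condition 2.1 with $m$ examples. Let $\rho_0$ be the law of $(x,f(x))$ with $x\sim\mu$. Under $\rho_0$, the event $\|g_z\|_\nu\ge W$ has probability at least $3/4$.

Put $\theta=1/(4m)$. Let $\rho_1$ be the mixture of $\rho_0$, with weight $1-\theta$, and the law of $(x,0)$ with $x\sim\nu$, with weight $\theta$. Under $\rho_1$, the same event has probability at least $\frac34(1-\theta)^m\ge\frac9{16}$, so it meets the event in condition 2.1. On their intersection,

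$$\theta W^2\le\mathcal E_{\rho_1}(g_z)\le\mathcal E_{\rho_1}(0)+\varepsilon\le 5/4 .\qquad\square$$

## 3 Convergence of Minimizers of the Empirical Error

On a finite sample, $span_nH_d$ is a finite union of linear spaces, so $\mathcal E_z$ achieves its minimum. We call a minimizer *reduced* if its units are linearly independent as functions on $\{u_1,\dots,u_m\}$. A reduced minimizer always exists. Without this requirement, two units that agree on the sample could carry arbitrarily large opposite weights.

We write $[f]=\max(-1,\min(1,f))$ and $[M]=\{[f]\mid f\in M\}$. Part ii of the next theorem is standard (see Haussler, 1992) and is included for comparison.

**Theorem 1.** *There is an absolute constant $C$ with the following properties for all positive integers $n,d,m$ and all $\varepsilon\in(0,1)$. Let either*

$$M=span_nH_d,\quad B=(n+1)^{(n+1)/2},$$

*or*

$$M=span_nH_d^{ax},\quad B=(\min(n,2d)+1)^{(n+1)/2}.$$

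*i. For every $\rho$ and every measurable choice $f_z$ of a reduced minimizer of $\mathcal E_z$ over $M$,*

$$\mathbb E\,\mathcal E_\rho(f_z)-\inf_M\mathcal E_\rho\le C\big(B\sqrt\kappa+B^2\kappa\big),\qquad \kappa=\frac{nd\ln(m+1)}m .$$

*In particular, $m(M,M,\varepsilon)\le CB^2nd\,\varepsilon^{-2}\ln(2Bnd/\varepsilon)$.*

*ii. $m(M,[M],\varepsilon)\le Cnd\,\varepsilon^{-2}\ln(2nd/\varepsilon)$.*

The proof uses a bound on least-squares solutions that does not depend on the distribution.

**Proposition 2.** *Let $h_1,\dots,h_k\in H_d$, $k\le n$, be linearly independent in $\mathcal L^2_{\rho_X}$, and let $f=\sum w_ih_i$ minimize $\mathcal E_\rho$ over their span. Then $\sup_X|f|$ and all $|w_i|$ are at most $(n+1)^{(n+1)/2}$. If all $h_i\in H_d^{ax}$, then $\sup_X|f|\le(\min(n,2d)+1)^{(n+1)/2}$.*

**Proof.** Let $A$ be the matrix whose rows are the patterns $(h_1(x),\dots,h_k(x))$ of positive probability. Let $P$ be the diagonal matrix of these probabilities, and $\bar y$ the vector of the corresponding conditional means of $y$. Then $A^TPAw=A^TP\bar y$.

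Cramer's rule and the Cauchy–Binet formula give the classical representation (see Ben-Tal & Teboulle, 1990)

$$w=\sum_S\pi_S\,A_S^{-1}\bar y_S,\qquad \pi_S=\frac{\det P_S\,(\det A_S)^2}{\det(A^TPA)} . \tag{3.1}$$

Here $S$ runs over the sets of $k$ rows with $\det A_S\ne0$, and the $\pi_S$ sum to one. As $\det A_S$ is a nonzero integer, for every $a\in\{0,1\}^k$,

$$|a^TA_S^{-1}\bar y_S|\le\left|\det\begin{pmatrix}A_S&\bar y_S\\ a^T&0\end{pmatrix}\right|\le(k+1)^{(k+1)/2}$$

by Hadamard's inequality. Taking for $a$ a pattern or a unit vector gives the first statement.

Axis-parallel units form at most $2d$ chains of nested half-spaces. Replace the units in each chain by their successive differences. This gives a basis of $\{0,1\}$-valued functions, at most $\min(n,2d)$ of which are nonzero at any point. In this basis, with $a$ a pattern, each row of the bordered matrix has squared norm at most $\min(n,2d)+1$. $\square$

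**Proof of Theorem 1.** Let $\mathcal A$ be the family of sets $\{(x,y)\mid |h(x)-y|>t\}$ with $t\ge0$ and $h\in M\cup[M]$. Let $\Pi$ be the largest number of subsets that it induces on $2m$ points.

On these points, $n$ half-spaces induce at most $(2m+1)^{n(d+1)}$ systems of patterns. Given the patterns, membership of each point is decided by at most four strict affine inequalities in $(w,t)\in\mathbb R^{n+1}$. Hence $\Pi\le2(2m+1)^{n(d+1)}(8m+1)^{n+1}$.

Let $\rho_z$ be the empirical measure, and let $\Gamma\ge0$ be the least number such that $\rho(S)-\rho_z(S)\le\Gamma\sqrt{\rho(S)}$ for all $S\in\mathcal A$. Vapnik's inequality for relative deviations (Anthony & Shawe-Taylor, 1993) states that

$$\Pr\{\Gamma>\gamma\}\le4\Pi e^{-m\gamma^2/4}.$$

Thus $\mathbb E\,\Gamma^2=O(\kappa)$.

Let $h\in M\cup[M]$ satisfy $\mathcal E_z(h)\le1$ and $|h(x)-y|\le D$ everywhere. Integration over level sets and the Cauchy–Schwarz inequality give

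$$\mathcal E_\rho(h)-\mathcal E_z(h)\le\Gamma\int_0^{D^2}\rho\{(h-y)^2>s\}^{1/2}ds\le\Gamma D\sqrt{\mathcal E_\rho(h)} .$$

So $\sqrt{\mathcal E_\rho(h)}\le1+\Gamma D$, and

$$\mathcal E_\rho(h)-\mathcal E_z(h)\le\Gamma D+\Gamma^2D^2. \tag{3.2}$$

i. We have $\mathcal E_z(f_z)\le\mathcal E_z(0)\le1$. By proposition 2 applied to $\rho_z$, inequality 3.2 holds for $f_z$ with $D=B+1$. Moreover, $\mathbb E\,\mathcal E_z(f_z)\le\mathbb E\,\mathcal E_z(f)=\mathcal E_\rho(f)$ for every $f\in M$. This proves the first bound. The excess error is nonnegative, so the second follows from Markov's inequality.

ii. Apply the same argument, with $D=2$, to a minimizer of $\mathcal E_z$ over $[M]$. It exists because the vectors of values of $[M]$ on the sample form a finite union of polytopes. Finally, $\inf_{[M]}\mathcal E_\rho\le\inf_M\mathcal E_\rho$. $\square$

We use infima because existence of a minimum of $\mathcal E_\rho$ needs an assumption.

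**Proposition 3.** *For a probability measure $\mu$ on $X$, the functional $\mathcal E_\rho$ achieves its minimum over $span_nH_d$ for all $n$ and all $\rho$ with $\rho_X=\mu$ if and only if $H_d$ is closed in $\mathcal L^2_\mu$. This is the case whenever $\mu$ vanishes on hyperplanes.*

**Proof.** The set $H_d$ is totally bounded in $\mathcal L^2_\mu$, as is every class of sets of finite VC dimension (Dudley, 1978). If it is closed, it is compact. By proposition 2, there is a minimizing sequence with bounded weights, and a subsequence converges to a minimizer.

If $H_d$ is not closed, take a characteristic function $\chi$ in its closure but not in $H_d$, and set $y=\chi(x)$. The infimum over $span_1H_d$ is zero and is not achieved.

The last statement follows from dominated convergence, as the parameters of half-spaces can be restricted to a compact set. $\square$

Nondegeneracy of $\rho$, which is the assumption of theorem 2(ii) in Kůrková (2008), is not sufficient. Let $\mu$ be the average of the uniform measures on $[0,1]^2$ and on the segment $x_2=\frac12$. Let $\chi$ be the pointwise limit of $\vartheta(x_2-\frac12+t(x_1-\frac12))$ as $t\downarrow0$.

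For any Heaviside network, the value on the segment minus the limit from above is constant outside finitely many points. For $\chi$, this difference is $-1$ on one half of the segment and $0$ on the other. So no network equals $\chi$ $\mu$-almost everywhere. Let $y$ be $\chi(x)$ with probability $\frac12$, and uniform on $[-1,1]$ otherwise. Then $\rho$ is nondegenerate, its regression function is $\chi/2$, and the infimum is not achieved for any $n\ge1$.

## 4 Additivity of Sums of Plane Waves on Many Scales

A *cell* is a triple $C=(c,s,l)$ consisting of a center $c\in\mathbb R^d$, signs $s\in\{-1,1\}^d$, and levels $l\in\mathbb Z^d$. For $0<\delta\le1/8$, it determines the box

$$C(\delta)=\prod_{i=1}^d\big(c_i+s_i\delta^{l_i}[1,2]\big).$$

Given a finite set $\Delta\subset(0,1/8]$ of scales, let $\mu_C$ be the average over $\delta\in\Delta$ of the uniform distributions on $C(\delta)$. Write $\bar g(C)=\int g\,d\mu_C$.

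Four cells $C_{00},C_{01},C_{10},C_{11}$ form a *rectangle* if the coordinates can be split into nonempty sets $I$ and $J$ such that:

- The $I$-part of $C_{ij}$ (its centers, signs, and levels in $I$) depends only on $i$, and its $J$-part depends only on $j$.
- All four cells have the same centers in $J$.
- Every level occurring in $J$ is larger than every level occurring in $I$.

A real function $G$ on a set $\mathcal C$ of cells is *additive* if $\sum_{i,j}(-1)^{i+j}G(C_{ij})=0$ for every rectangle in $\mathcal C$.

**Theorem 2.** *For every finite set $\mathcal C$ of cells, every $N$, and every $\eta>0$, there exist a finite set of scales $\Delta$ and a compactly supported probability measure $\nu$ with the following property. For every $g\in\mathcal R_N$ with $\|g\|_\nu<\infty$, there is an additive function $G$ on $\mathcal C$ such that*

$$\max_{C\in\mathcal C}|\bar g(C)-G(C)|\le\eta\|g\|_\nu .$$

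Only the sum $g$ is controlled here. Its individual plane waves may be arbitrarily large and may cancel. We first treat a single scale, using the classical fact that a product of $N$ difference operators annihilates a sum of $N$ plane waves (see Pinkus, 2015). We write $U(P)$ for the uniform distribution on $P$.

**Proposition 4.** *Let the coordinates be split into nonempty sets $I,J$. Let $P_0,P_1\subset\mathbb R^I$ be axis-parallel boxes with sides at least $a_I$, whose union has diameter at most $A_I$ in the maximum norm. Let $Q_0,Q_1\subset\mathbb R^J$ satisfy the same conditions with $a_J,A_J$. Let $R\ge N$ and put*

$$\lambda=\sum_{i,j}(-1)^{i+j}U(P_i\times Q_j),\qquad K=36(3N+6)^d .$$

*There is a compactly supported probability measure $\nu$ such that every $g=\sum_{r=1}^Ng_r(e_r\cdot x)\in\mathcal R_N$ with $\|g\|_\nu<\infty$ satisfies:*

*i. $|\int g\,d\lambda|\le2\sqrt K\,\|g\|_\nu$.*

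*ii. $|\int g\,d\lambda|\le2^N\sqrt{10dK/R}\;\|g\|_\nu$, provided that none of the ratios $\|e_{r,I}\|_1/\|e_{r,J}\|_1\in[0,\infty]$ lies in the interval*

$$\Big(\frac{a_J}{R^2A_I},\ \frac{R^2A_J}{a_I}\Big). \tag{4.1}$$

**Proof.** Let $P_i^+$ be the box concentric with $P_i$ with tripled sides. Let $P^*$ be a cube of half-side $(N+2)RA_I$ centered at a point of $P_0$. Define $Q_j^+$ and $Q^*$ in the same way. Let $\nu$ be the average of the nine measures $U(P\times Q)$ with $P\in\{P_0^+,P_1^+,P^*\}$ and $Q\in\{Q_0^+,Q_1^+,Q^*\}$.

For a signed measure $\omega$ with $|\omega|\le K\nu$ and total variation norm $\|\omega\|$, the Cauchy–Schwarz inequality gives

$$\Big|\int g\,d\omega\Big|\le\sqrt{K\|\omega\|}\;\|g\|_\nu . \tag{4.2}$$

As $|\lambda|\le K\nu$ and $\|\lambda\|\le4$, part i follows.

For part ii, choose independent random vectors $\xi_r\perp e_r$ as follows. If the $r$th ratio is at least $R^2A_J/a_I$, take $\xi_{r,J}$ uniform on $[-RA_J,RA_J]^J$ and set

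$$\xi_{r,I}=-\frac{e_{r,J}\cdot\xi_{r,J}}{\|e_{r,I}\|_1}\,\mathrm{sgn}(e_{r,I}),\qquad\text{so that}\quad\|\xi_{r,I}\|_\infty\le a_I/R .$$

Otherwise the ratio is at most $a_J/(R^2A_I)$, and we do the same with $I$ and $J$ exchanged. In both cases, we call the uniform part of $\xi_r$ long and the other part short.

For $S\subseteq\{1,\dots,N\}$, let $\xi_S=\sum_{r\in S}\xi_r$ and let $\kappa_S$ be its law. For every $x$,

$$\sum_S(-1)^{|S|}g(x+\xi_S)=0, \tag{4.3}$$

because for the $r$th plane wave, the terms $S$ and $S\cup\{r\}$ cancel whenever $r\notin S$. We estimate $\lambda*\kappa_S$ in two ways.

*Total variation.* Suppose that the long part of $\xi_r$ is in $J$; the other case is symmetric. Translation by the short part changes each $U(P_i\times Q_j)$ by at most $2d/R$ in norm, and so changes $\lambda$ by at most $8d/R$.

Two translates of $U([-RA_J,RA_J]^J)$ by points of $Q_0\cup Q_1$ differ by at most $d/R$ in norm. So the convolution of $\lambda=(U(P_0)-U(P_1))\otimes(U(Q_0)-U(Q_1))$ with the law of the long part has norm at most $2d/R$. Further convolution with a probability measure does not increase the norm. Thus

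$$\|\lambda*\kappa_S\|\le10d/R\qquad\text{for }S\ne\emptyset. \tag{4.4}$$

*Domination.* Let $\zeta_I$ and $\zeta_J$ be the sums of the long parts of $\xi_r$, $r\in S$, that lie in $I$ and in $J$. These two sums are independent. As $R\ge N$, the sums of the short parts have maximum norms at most $a_I$ and $a_J$. So the density of $U(P_i\times Q_j)*\kappa_S$ at $x$ is at most

$$\frac{\Pr\{x_I-\zeta_I\in P_i^+\}}{\mathrm{vol}\,P_i}\cdot\frac{\Pr\{x_J-\zeta_J\in Q_j^+\}}{\mathrm{vol}\,Q_j}.$$

If $\zeta_I$ is an empty sum, the first factor is $3^{|I|}$ times the density of $U(P_i^+)$. Otherwise $\zeta_I$ has density at most $(2RA_I)^{-|I|}$, and the factor vanishes outside $P^*$. It is then at most $(3N+6)^{|I|}$ times the density of $U(P^*)$. The second factor is treated in the same way. Summing over the four boxes, we get $|\lambda|*\kappa_S\le K\nu$.

In particular, all terms of identity 4.3 can be integrated with respect to $\lambda$ and the laws of the $\xi_r$. The term $S=\emptyset$ gives $\int g\,d\lambda$. By inequalities 4.2 and 4.4, each of the others is at most $\sqrt{10dK/R}\,\|g\|_\nu$ in absolute value. $\square$

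**Proof of Theorem 2.** Fix $R\ge N$ and a positive integer $T$. Consider a rectangle in $\mathcal C$, with its splitting $I,J$, and let $l$ be the largest level occurring in $I$. At scale $\delta$, proposition 4 applies with $a_I=\delta^l$ and $A_J=4\delta^{l+1}$. So interval 4.1 has a positive left end, and its right end is $4R^2\delta$.

We can therefore choose $T$ scales successively, each sufficiently small, so that for every rectangle the $T$ intervals are disjoint. Let $\Delta$ be the set of these scales.

For a given $g\in\mathcal R_N$ and a given rectangle, the hypothesis of proposition 4(ii) fails for at most $N$ scales. Use part i at these scales and part ii at the others. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{i,j}(-1)^{i+j}\bar g(C_{ij})\Big|\le\Big(2^N\sqrt{10dK/R}+2\sqrt{KN/T}\Big)\|g\|_{\nu'} ,$$

where $\nu'$ is the average over $\Delta$ of the measures from proposition 4.

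Let $\nu$ be the average of the measures $\nu'$ of all rectangles and the measures $\mu_C$ of all cells. The number of these measures depends only on $\mathcal C$. By linear algebra, the distance of any function on $\mathcal C$ from the additive functions is at most a constant, depending only on $\mathcal C$, times the largest absolute value of its rectangle sums. As $K$ depends on neither $R$ nor $T$, it suffices to take $R$ and $T$ large. $\square$

So a plane wave can couple the two groups of coordinates at only one of the scales, and there are many more scales than waves. The half-spaces $x_i\ge c_i$, on the other hand, read the signs of a cell correctly at all scales.

## 5 Lower Bounds for Heaviside Networks

Let $\Lambda_k$ be the largest $l^1$-norm of a row of $A^{-1}$, where $A$ ranges over invertible $k\times k$ matrices with entries $\pm1$. Alon and Vũ (1997) proved that such an inverse can have an entry of absolute value $2^{\frac12k\log_2k-O(k)}$. Hence

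$$\log_2\Lambda_k\ge\tfrac12k\log_2k-O(k). \tag{5.1}$$

Also $\Lambda_4\ge2$. Indeed, let $a_0=(1,1,1,1)^T$, and for $1\le i\le4$ let $a_i$ have entry $1$ in position $i$ and $-1$ elsewhere. The matrix $A=(a_0,a_1,a_2,a_3)$ is invertible, and $A^{-1}a_4=(-2,-1,-1,-1)^T$.

**Theorem 3.** *Let $k,L,N$ be positive integers with $\Lambda_k\ge2$.*

*i. If $d\ge k+1$ and $n\ge L(k+1)+2$, then for both $M=span_nH_d$ and $M=span_nH_d^{ax}$,*

$$m(M,\mathcal R_N,1/64)\ge\Lambda_k^{2L}/80 .$$

*ii. If $d\ge k+2$ and $n\ge2L(k+1)+5$, then*

$$m_0(span_nH_d,\mathcal R_N,1/256)\ge2\Lambda_k^{2L}.$$

Both parts follow from a statement about approximation.

**Proposition 5.** *Let $\Lambda_k\ge2$ and $d=k+1$. For all positive integers $L,N$, there exist probability measures $\mu,\nu$ on $X$ and a function $f\in span_{L(k+1)+2}H_d^{ax}$ with values $\pm1$ on the support of $\mu$, such that for every $g\in\mathcal R_N$,*

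$$\|g-f\|_\mu\le\frac18\quad\text{implies}\quad\|g\|_\nu\ge\frac{\Lambda_k^L}4 .$$

**Proof.** Write $\Lambda=\Lambda_k$. We build a chain of $L$ blocks, each of which multiplies a jump of the learner's function by $\Lambda$.

*The matrix.* Take an extremal matrix $A$, with rows indexed by $1,\dots,k$ and columns by $0,\dots,k-1$. After permuting columns and changing signs of rows and columns, we may assume that column $0$ consists of ones, that $A_{1,1}=1$, and that row $1$ of $A^{-1}$, denoted by $(r_1,\dots,r_k)$, has $l^1$-norm $\Lambda$. Choose $\sigma_j\in\{-1,1\}$ with $\sigma_jr_j=|r_j|$. Then

$$\sum_jr_jA_{j,1}=1,\qquad\sum_jr_jA_{j,i}=0\ \ (i\ne1),\qquad\sum_jr_j\sigma_j=\Lambda. \tag{5.2}$$

*The cells.* Let $\mathcal C$ consist of all cells with centers in $\{0,\dots,L\}^d$ whose levels are a permutation of $1,\dots,k+1$. We call the coordinates $1,\dots,k-1$ inner, and the coordinates $k$ and $k+1$ carriers. Let $o(p)=k$ for even $p$ and $o(p)=k+1$ for odd $p$. In block $p$, the carrier $o(p)$ is called outgoing and $o(p-1)$ incoming.

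Put $c^0=0$. For $1\le p\le L$, let $c^p$ have incoming coordinate $p-1$ and all other coordinates $p$. The following cells have center $c^p$, and each inner coordinate $i$ has level $i$.

- For $1\le p\le L$ and $1\le j\le k$, the cell $C_{p,j}$ has inner signs $A_{j,1},\dots,A_{j,k-1}$. Its incoming carrier has sign $\sigma_j$ and level $k+1$. Its outgoing carrier has sign $1$ and level $k$.
- For $1\le p\le L$, the cell $D_p^+$ is $C_{p,1}$ with the levels of the two carriers exchanged. The cell $D_p^-$ is $D_p^+$ with the signs of coordinate $1$ and of the outgoing carrier changed to $-1$.
- For $p=0$, the cells $D_0^\pm$ have outgoing level $k+1$, outgoing sign $\pm1$, and all other signs $1$.

*Additive functions.* Every additive $G$ on $\mathcal C$ has three properties.

First, for a fixed center and fixed levels, $G$ is an affine function of the signs. Indeed, if $l_i<l_j$, then changing $s_i$ and $s_j$ produces a rectangle in which $I$ consists of the coordinates of level at most $l_i$. So all mixed second differences vanish.

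Second, if coordinate $i$ has level $k+1$, then the coefficient of $s_i$ depends only on $i$ and $c_i$. This follows from the rectangles with $J=\{i\}$. Let $\gamma_p$ be this coefficient for $i=o(p)$ and $c_i=p$.

Third, if coordinate $1$ has level $1$, then the coefficient of $s_1$ does not change when the levels of the carriers are exchanged. This follows from the rectangles with $I=\{1\}$. Let $\beta_p$ be this coefficient for the cells of block $p$.

By these properties and equations 5.2, for $p\ge1$,

$$\sum_jr_jG(C_{p,j})=\beta_p+\Lambda\gamma_{p-1},\qquad\frac{G(D_p^+)-G(D_p^-)}2=\beta_p+\gamma_p .$$

For any function $V$ on $\mathcal C$, define

$$\varphi_p(V)=\frac{V(D_p^+)-V(D_p^-)}2-\sum_jr_jV(C_{p,j}),\qquad\Phi(V)=\sum_{p=0}^L\Lambda^{-p}\varphi_p(V),$$

where the sum over $j$ is omitted for $p=0$. Then $\varphi_0(G)=\gamma_0$, and $\varphi_p(G)=\gamma_p-\Lambda\gamma_{p-1}$ for $p\ge1$. The sum telescopes to

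$$\Phi(G)=\Lambda^{-L}\gamma_L=\Lambda^{-L}\,\frac{G(E^+)-G(E^-)}2, \tag{5.3}$$

where $E^+=D_L^+$ and $E^-$ differs from it only in the outgoing sign.

Write $\Phi(V)=\sum_C\Phi_CV(C)$. As $\Lambda\ge2$,

$$\sum_C|\Phi_C|\le1+\frac{\Lambda+1}{\Lambda-1}\le4 . \tag{5.4}$$

*The target.* Consider the network with $L(k+1)+2$ units

$$f(x)=\sum_{p=0}^L2\Lambda^p\vartheta(x_{o(p)}-p)+\sum_{p=1}^L\sum_{i=1}^{k-1}2w_{p,i}\vartheta(x_i-p)+\sum_{p=0}^Lt_p\vartheta(x_1-p+\tfrac12).$$

Every box of a cell in $\mathcal C$ lies within $1/4$ of its center in each coordinate. So for $p\ge1$, on every box with center $c^p$ and signs $s$, the function $f$ equals

$$\alpha_p+\sum_{i=1}^{k-1}w_{p,i}s_i+\Lambda^{p-1}s_{o(p-1)}+\Lambda^ps_{o(p)},$$

regardless of the levels and the scale. For $p=0$, it equals $\alpha_0+s_{o(0)}$. Once the $w_{p,i}$ are fixed, the constants $\alpha_p$ can be prescribed freely by choosing $t_0,t_1,\dots$ in turn. Take $\alpha_0=0$ and

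$$(\alpha_p+\Lambda^p-1,\ w_{p,1},\dots,w_{p,k-1})^T=-\Lambda^{p-1}A^{-1}\sigma .$$

Then $f=1$ on all $C_{p,j}$, and so also on $D_p^+$, for $p\ge1$. As $w_{p,1}=-\Lambda^p$, we have $f=1$ on $D_p^-$ as well. Finally, $f=\pm1$ on $D_0^\pm$. Since $\sum_jr_j=0$, we obtain $\Phi(\bar f)=1$.

*The measures.* Apply theorem 2 with $\eta=\Lambda^{-L}/5$, obtaining $\Delta$ and a measure $\nu_1$. Put

$$\mu=\frac{\sum_C|\Phi_C|\,\mu_C}{\sum_C|\Phi_C|},\qquad\nu_2=\frac{\mu_{E^+}+\mu_{E^-}}2,\qquad\nu=\frac{\nu_1+\nu_2}2 .$$

Let $g\in\mathcal R_N$ satisfy $\|g-f\|_\mu\le1/8$. We may assume that $\|g\|_\nu<\infty$. By inequality 5.4, $\Phi(\bar g)\ge1-4\int|g-f|\,d\mu\ge1/2$.

Let $G$ be the additive function given by theorem 2. Replacing $G$ by $\bar g$ on both sides of equation 5.3 causes an error of at most $5\eta\|g\|_{\nu_1}$. Hence

$$\frac12\le\Phi(\bar g)\le\Lambda^{-L}\big(\|g\|_{\nu_2}+\|g\|_{\nu_1}\big)\le2\Lambda^{-L}\|g\|_\nu .$$

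A dilation and a translation move the example into $X$. $\square$

**Proof of Theorem 3.** Fixing some coordinates of a function in $\mathcal R_N$ leaves a sum of $N$ plane waves in the others. So we set any superfluous coordinates to zero. Let $f,\mu,\nu$ be as in proposition 5, and let $W=\Lambda_k^L/4$.

i. This follows from proposition 1.

ii. Suppose that an algorithm succeeds with $m$ examples, and put $\theta=1/(8m)$. Write $f=\sum_iw_i\vartheta(\ell_i(x))$, with the affine functions $\ell_i$ scaled so that $|\ell_i|<\theta/2$ on $[0,1]^{k+1}$. Add an input $t\in[0,1]$. For $\tau\in[0,1]$, the network

$$f_\tau(x,t)=f(x)-\sum_iw_i\vartheta(t-\tau+\ell_i(x))+\Big(\sum_iw_i\Big)\vartheta(t-\tau-\theta/2)$$

has at most $2L(k+1)+5$ units. It equals $f(x)$ when $|t-\tau|>\theta/2$, and it vanishes when $t=\tau$.

Let $\rho_*$ be the law of $((x,t),f(x))$, where $x\sim\mu$ and $t$ is uniform and independent of $x$. To define $\rho_\tau$, draw an example from $\rho_*$. If $|t-\tau|\le\theta/2$, or if an independent event of probability $\theta$ occurs, replace it by $((x',\tau),0)$ with $x'\sim\nu$. Both distributions are noise free, with targets $f$ and $f_\tau$. Samples of size $m$ from them can be coupled so that they differ with probability at most $2\theta m=1/4$.

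Under $\rho_*$, with probability at least $3/4$,

$$\int_0^1\|g_z(\cdot,\tau)-f\|_\mu^2\,d\tau\le1/256 .$$

In that case, Markov's inequality and proposition 5 give $\|g_z(\cdot,\tau)\|_\nu\ge W$ on a set of $\tau$ of measure at least $3/4$. By Fubini's theorem, there is a fixed $\tau$ for which this inequality has probability at least $9/16$ under $\rho_*$.

Under $\rho_\tau$, it has probability at least $5/16$, so it occurs together with success of the algorithm. Then $\theta W^2\le\mathcal E_{\rho_\tau}(g_z)\le1/256$, and so $m\ge32W^2$. $\square$

**Corollary 1.** *The following estimates hold uniformly in $N\ge n$.*

*i. If $n\le d\le2^n$, then*

$$\log_2m(span_nH_d,\mathcal R_N,1/64)=n\log_2n+O(n),$$

$$\log_2m_0(span_nH_d,\mathcal R_N,1/256)\ge\tfrac12n\log_2n-O(n).$$

*ii. If $d\ge5$, then $m(span_nH_d,\mathcal R_N,1/64)\ge4^{\lfloor(n-2)/5\rfloor}/80$. If $d\ge6$ and $n\ge15$, then $m_0(span_nH_d,\mathcal R_N,1/256)\ge4^{\lfloor(n-5)/10\rfloor}$.*

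*iii. If $q=\min(n,d)\to\infty$, then for $M=span_nH_d$ and for $M=span_nH_d^{ax}$,*

$$\log_2m(M,\mathcal R_N,1/64)\ge(1-o(1))\,n\log_2q .$$

*For $M=span_nH_d^{ax}$ and $d\le2^n$, the two sides are asymptotically equal.*

**Proof.** The upper bounds follow from theorem 1, because $M\subset\mathcal R_N$. For the lower bounds, use theorem 3 and estimate 5.1.

In part i, for large $n$, take $L=1$ with $k=n-3$ and with $k=\lfloor(n-7)/2\rfloor$, respectively. In part ii, take $k=4$; the first bound is trivial for $n<7$. In part iii, take $k=\lfloor q/\ln q\rfloor$ and $L=\lfloor(n-2)/(k+1)\rfloor$. Then $Lk=(1-o(1))n$ and $\log k=(1-o(1))\log q$. $\square$

So for $n\le d\le2^n$, plain minimization of the empirical error over $n$ perceptrons is optimal, up to a factor $2^{O(n)}$, among all algorithms with values in any $\mathcal R_N$. Additional width cannot change the leading term $n\log_2n$ of the exponent, while by theorem 1(ii), one clipping unit makes the sample size nearly linear in $nd$.

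## 6 Other Activation Functions

We call $\psi:\mathbb R\to\mathbb R$ *piecewise $\mathcal C^2$* if it is twice continuously differentiable outside a finite set of break points. It is a *step function* if, moreover, $\psi'=0$ outside this set.

**Theorem 4.** *Let $\psi$ be piecewise $\mathcal C^2$.*

*i. If $\psi'$ takes more than one value outside the break points, then for all $d\ge2$, $n\ge4$, and $N$,*

$$m(span_nG_\psi,\mathcal R_N,1/64)=\infty .$$

*ii. The number $m(span_nG_\psi,span_nG_\psi,\varepsilon)$ is finite for all $n$, $d$, and $\varepsilon>0$ if and only if $\psi$ is a step function.*

**Proof.** i. It suffices to consider $d=2$. Let $\mathcal C$ consist of the four cells with center $0$ and levels $(l,1)$, where $l\in\{-1,0\}$ is chosen below. They form a rectangle. Given $\eta>0$, take $\Delta$ and $\nu$ from theorem 2, and let $\mu$ be the average of the four measures $\mu_C$. Its support is compact and does not meet the axis $x_2=0$.

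Suppose first that $\psi''(t_0)\ne0$ at a point $t_0$ that is not a break point. Take $l=-1$ and $f(x)=x_1x_2/4$. By Taylor's formula,

$$\frac1{16h^2\psi''(t_0)}\sum_{a,b\in\{-1,1\}}ab\,\psi\big(t_0+h(ax_1+bx_2)\big)\to f(x)\qquad(h\to0)$$

uniformly on compact sets.

Otherwise, $\psi$ is affine between its break points, and at some break point $t_0$, its slopes $\alpha_-$ and $\alpha_+$ differ. Take $l=0$ and $f(x)=x_1\,\mathrm{sgn}(x_2)/2$. For small $h>0$, on the support of $\mu$,

$$\sum_{b\in\{-1,1\}}b\,\big(\psi(t_0+bhx_2+h^2x_1)-\psi(t_0+bhx_2)\big)=2h^2(\alpha_+-\alpha_-)f(x).$$

In both cases, $f$ lies in the $\mathcal L^2_\mu$-closure of $span_4G_\psi$ and $|f|\le1$ on the support of $\mu$. Also $s_1s_2\bar f(C)\ge9/16$ for each of the four cells. If $g\in\mathcal R_N$ has $\|g-f\|_\mu\le1/8$ and $\|g\|_\nu<\infty$, then theorem 2 gives

$$\frac7{16}\le\frac14\sum_{C\in\mathcal C}s_1s_2\,\bar g(C)\le\eta\|g\|_\nu .$$

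As $\eta$ is arbitrary, the statement follows from proposition 1.

ii. Let $\psi$ be a step function. Then $span_nG_\psi\subset span_{n'}H_d$ for some $n'$ depending on $n$ and $\psi$. As $\psi$ takes finitely many values, reduced empirical minimizers exist, and only finitely many matrices $A_S$ can occur in representation 3.1. So these minimizers are bounded by a constant depending only on $n$ and $\psi$, and the proof of theorem 1(i) applies.

By part i, it remains to consider the case in which $\psi'$ is a nonzero constant outside the break points. Take $d=1$ and $n=2$. There is a number $p$ such that every $g\in span_2G_\psi$ is affine, with one common slope $\alpha$, on each of at most $p$ intervals that cover $[0,1]$ up to finitely many points. The root mean square of such a function over an interval of length $h$ is at least $|\alpha|h/(p\sqrt{12})$.

Let $\mu=U([0,\delta])$, $\nu=U([0,1])$, and $\varepsilon=1/(48p^2)$. The function $f(x)=x/\delta$ is a multiple of $\psi(t_0+hx)-\psi(t_0)$ for a suitable $t_0$ and small $h$, so it belongs to $span_2G_\psi$. If $\|g-f\|_\mu^2\le\varepsilon$, then $|\alpha\delta-1|\le1/2$, and hence $\|g\|_\nu\ge\sqrt\varepsilon/\delta$. Let $\delta\to0$ and apply proposition 1. $\square$

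Part i covers the logistic function, the hyperbolic tangent, the gaussian function, and the rectified linear function together with its powers and its leaky variants.

## 7 Discussion

We have related the two optimization problems studied by Kůrková (2008). For Heaviside networks, reduced minimizers of the empirical error approach the infimum of the expected error uniformly over all distributions with bounded outputs. Among piecewise $\mathcal C^2$ activation functions, only step functions admit any algorithm with such a guarantee for all network sizes. Even for Heaviside networks, the cost is $2^{n\log_2n+O(n)}$ examples when $n\le d\le2^n$.

Hence the usual hypotheses of generalization bounds cannot simply be dropped. A polynomial guarantee for a one-hidden-layer learner with a linear output and a prescribed width must restrict either the distribution or the networks with which the learner is compared, for example by bounding their variational norms.

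Our lower bounds are worst-case statements. The distributions depend on the bound $N$ on the width and occupy very many scales. The number $N$ may be any function of $n$, $d$, $\varepsilon$, and $m$, but the results do not cover algorithms whose width grows without a bound with the precision of the observed inputs. They also say nothing against learning under a fixed regular input distribution.

Three questions remain open. For general Heaviside networks in a fixed dimension $d\ge5$, we have placed the sample complexity only between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. By theorem 1, axis-parallel targets cannot improve this lower bound beyond $2^{O(n)}$. For $2\le d\le4$, we have no exponential lower bound for Heaviside networks. For noise-free data, our lower and upper bounds for $n\le d\le2^n$ differ by a factor of two in the exponent.

## References

Alon, N., & Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A, 79*, 133–160.

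Anthony, M., & Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics, 47*, 207–217.

Barron, A. R. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning, 14*, 115–133.

Ben-Tal, A., & Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and Its Applications, 139*, 165–170.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability, 6*, 899–929.

Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A distribution-free theory of nonparametric regression*. New York: Springer.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics, 7*, 484–492.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation, 100*, 78–150.

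Kainen, P. C., Kůrková, V., & Vogt, A. (2003). Best approximation by linear combinations of characteristic functions of half-spaces. *Journal of Approximation Theory, 122*, 151–159.

Kůrková, V. (2008). Minimization of error functionals over perceptron networks. *Neural Computation, 20*, 252–270.

Li, W., Liu, F., & Shi, L. (2026). *Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: Approximation and path-norm controlled generalization*. arXiv:2605.18468.

Lugosi, G., & Zeger, K. (1995). Nonparametric estimation via empirical risk minimization. *IEEE Transactions on Information Theory, 41*, 677–687.

Mourtada, J., Vaškevičius, T., & Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Mathematical Statistics and Learning, 4*, 253–292.

Parkinson, S., Ongie, G., Willett, R., Shamir, O., & Srebro, N. (2024). *Depth separation in norm-bounded infinite-width neural networks*. arXiv:2402.08808.

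Petersen, P., Raslan, M., & Voigtlaender, F. (2021). Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics, 21*, 375–444.

Pinkus, A. (2015). *Ridge functions*. Cambridge: Cambridge University Press.

Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research, 16*, 3475–3486.
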